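\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\independent}{\mbox{${}\perp\mkern-11mu\perp{}$}}
\newcommand{\notindependent}{\mbox{${}\not\!\perp\mkern-11mu\perp{}$}}
\newcommand{\given}{\,|\,}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\ND}{\mathbf{ND}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Which Graphs Does Connected Noise Imply the Intersection Property?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies additive noise models in which every noise variable is supported on an interval. The joint support is then path-connected, and this has been claimed to imply the intersection property of conditional independence. We show that it does not, and we give a necessary and sufficient graphical condition for the property to hold in all models on a given graph. The noise enters the condition only through the number of finite end points of each interval. These numbers serve as edge multiplicities in an undirected graph whose two-edge-connected components decide the question. As an application to causal discovery, we determine exactly those graphs on which connected noise can replace a strictly positive density in the identifiability theorem for additive noise models.
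\end{abstract}

\section{Introduction}
\subsection{Motivation from Causal Inference}
Additive noise models allow one to recover a directed acyclic graph (DAG) from observational data without assuming faithfulness \citep{Shimizu2006,Hoyer2009}. \citet{Peters2014} prove this for any number of variables under three assumptions: causal minimality, the exclusion of reversible pairs such as the linear Gaussian one, and a strictly positive density. Positivity provides the intersection property, which prevents a true parent from being exchanged for another variable. It also rules out uniform, exponential and gamma noise.

Without positivity, the intersection property is governed by the information that two variables have in common. This has been described in terms of $\sigma$-fields \citep{Dawid1980,SanMartin2005} and, for discrete variables, in terms of a bipartite graph on the state space \citep{Gacs1973,Fink2011}; \citet{Boege2025} gives a survey and further sufficient conditions. When the property fails, a response may have several Markov boundaries, which obstructs the quantification of causal influence \citep{Wang2020}. For continuous densities, \citet{Peters2015} gives a criterion in terms of the path-connected components of the conditional supports. These criteria all concern a single distribution. The only result we know of that derives the property from assumptions on the supports of the noise variables, beyond full support, is Proposition~3 of \citet{Peters2015}.\footnote{Numbers of statements in \citet{Peters2015} and \citet{Peters2014} refer to the arXiv versions.} It asserts that path-connected noise supports suffice on every DAG. We will see that this is incorrect, and we ask on which DAGs they do suffice.

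\subsection{Main Contributions}
Section~\ref{sec:main} answers this question for every DAG, every choice of noise intervals and every triple of sets $A,B,C$ (Corollary~\ref{cor:main}). The criterion resembles the moralization criterion for conditional independence \citep{Lauritzen1990}, with two-edge-connectivity in place of connectivity. A bounded noise variable contributes two edges, a noise variable on a half-line one edge, and a fully supported one no edge. In particular, uniform and exponential noise behave differently.

Section~\ref{sec:appl} uses the criterion to define fragile edges. Under causal minimality and the exclusion of reversible pairs, a graph is identifiable in all models if and only if it has no fragile edge (Corollary~\ref{cor:ident}). The graphs for which this holds with all connected noise supports are characterized by two forbidden patterns (Proposition~\ref{prop:patterns}).

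Section~\ref{sec:ex} contains a model with four variables, smooth functions and connected noise in which the intersection property and identifiability both fail.

\subsection{Connected Noise and the Intersection Property}
Let $\G$ be a DAG on $V=\{1,\ldots,d\}$. We write $\PA_i$ for the parents of $i$ and $\ND_i$ for its non-descendants, excluding $i$. A \emph{model} on $\G$ is a system
\begin{equation}\label{eq:sem}
X_i=f_i(X_{\PA_i})+N_i,\qquad i\in V,
\end{equation}
with jointly independent noise variables that satisfies the following assumptions.
\begin{itemize}
\item[(B1)] Each $f_i:\R^{\PA_i}\to\R$ is continuous.
\item[(B2)] Each $N_i$ has a density $q_i$ that is continuous and positive on an open interval $D_i$ and zero outside $D_i$.
\end{itemize}
The \emph{type} $\kappa_i\in\{0,1,2\}$ of node $i$ is the number of finite end points of $D_i$, and we speak of a model on $(\G,\kappa)$. The joint density $p(x)=\prod_i q_i(x_i-f_i(x_{\PA_i}))$ is continuous and positive on the open set
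\begin{equation}\label{eq:omega}
\Omega=\{x\in\R^d:\ x_i-f_i(x_{\PA_i})\in D_i\text{ for all }i\}
\end{equation}
and zero elsewhere. The map from $x$ to the vector of residuals is a homeomorphism of $\R^d$ that takes $\Omega$ to the box $\prod_iD_i$. Hence $\Omega$ is path-connected and equals the interior of its closure. The distribution therefore determines $\Omega$, and it determines $p$ at every point.

We write $\Omega_S$ for the projection of $\Omega$ to the coordinates in $S$. We say that $h$ is \emph{a function of $x_S$ on $\Omega$} if $h(x)=h(x')$ whenever $x,x'\in\Omega$ agree on $S$.

\begin{definition}[Intersection Property]
Let $A,B,C\subseteq V$ be disjoint. A model has the \emph{intersection property for $(A,B\given C)$} if every random variable $Y$, jointly distributed with $X_V$, satisfies
\begin{equation}\label{eq:inters}
Y\independent X_A\given X_{B\cup C}\ \text{ and }\ Y\independent X_B\given X_{A\cup C}
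\quad\Longrightarrow\quad Y\independent X_{A\cup B}\given X_C .
\end{equation}
\end{definition}
The quantifier over $Y$ is the same as in Corollary~1 of \citet{Peters2015}. We also use the equivalence classes of that paper. For $c\in\Omega_C$ let
$$
\supp_c(A,B)=\{(x_A,x_B):\ x\in\Omega,\ x_C=c\}.
$$
Two points of this open set belong to the same \emph{class} if they are joined by a finite sequence of points of the set in which every step stays inside one path-connected component, or keeps $x_A$ fixed, or keeps $x_B$ fixed.

\section{Counter Example}\label{sec:ex}
A path-connected set can have disconnected sections. The next example uses this to produce the situation of Example~1 in \citet{Peters2015} by conditioning.

\begin{example}\label{ex:diamond}
Consider the model
\begin{align*}
B&=N_B, & A&=B+N_A,\\
C&=B^2+N_C, & Y&=\theta(C)\,\tau(A)+N_Y .
\end{align*}
The noise $N_B$ is supported on $(-4,4)$ and the other noise variables on $(-1,1)$; their densities may be smooth on all of $\R$. Let $\theta(c)=\exp(-1/(c-10))$ for $c>10$ and $\theta(c)=0$ otherwise, and let $\tau$ be smooth with $\tau(t)=\mathrm{sign}(t)$ for $|t|\ge1$.

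If $C>10$, then $|B|>3$ and $|A|>2$, and $A$ and $B$ have the same sign. Hence $\theta(C)\tau(A)=\theta(C)\tau(B)$ on the whole support, and
$$
Y\independent A\given B,C\qquad\text{and}\qquad Y\independent B\given A,C .
$$
For values of $C$ near $12$ both signs occur, so $Y\notindependent(A,B)\given C$. The distribution is generated by the diamond $B\to A\to Y$, $B\to C\to Y$, and also by the graph in which $A\to Y$ is replaced with $B\to Y$. It satisfies causal minimality with respect to both graphs, although $A$ is a cause of $Y$ in only one of them.
\end{example}

The example contradicts Proposition~3 of \citet{Peters2015}. The proof given there shows that $\Omega$ is path-connected, whereas the criterion it invokes concerns each set $\supp_c(A,B)$. The failure is unrelated to reversible pairs: the two graphs have a common causal order and the same noise variables.

\section{Necessary and sufficient condition on the graph}\label{sec:main}
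The following notions depend only on $\G$, $\kappa$ and the conditioning set $C$.

\begin{definition}\label{def:link}
\begin{itemize}
\item[(i)] A node $v\notin C$ is \emph{constrained} if there is a directed path $v\to v_1\to\cdots\to v_m\in C$ such that $v_1,\ldots,v_m$ have positive type. Let $R$ be the set of constrained nodes. Nodes outside $R\cup C$ are \emph{free}. For $v\in R\cup C$ put $P_v=\PA_v\cap R$ if $\kappa_v\ge1$, and $P_v=\emptyset$ if $\kappa_v=0$.
\item[(ii)] The undirected multigraph $\M$ has node set $R$. For each $v\in R\cup C$ we join any two elements of $P_v$ by a pair of parallel edges. For each $v\in R$ with $P_v\ne\emptyset$ we choose one element $\pi(v)\in P_v$ and join it to $v$ by $\kappa_v$ parallel edges.
\item[(iii)] A \emph{bridge} is an edge that lies on no cycle, where two parallel edges count as a cycle. The \emph{clusters} are the connected components that remain when all bridges are deleted from $\M$. Each $P_v$ lies within one cluster, and the clusters do not depend on the choice of $\pi$.
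\item[(iv)] A cluster $K$ \emph{reaches} a node $v$ if $v\in K$ or if there is a directed path $u\to v_1\to\cdots\to v_m=v$ such that $u\in K$ and $v_1,\ldots,v_m$ are free and of type~$2$. It reaches a set if it reaches one of its elements. We say that $C$ \emph{links} $A$ and $B$ if some cluster reaches both $A$ and $B$.
\end{itemize}
\end{definition}

Linking can be checked in polynomial time. If all types are $0$, there are no clusters. If all types are $2$, the clusters are obtained by moralizing the graph on $C$ and its ancestors, deleting $C$ and taking connected components.

\begin{example}
In the chain $a\to b\to c$, the set $\{c\}$ links $\{a\}$ and $\{b\}$ if all noise variables are uniform. It does not link them if all noise variables are exponential, because the edge between $a$ and $b$ is then a bridge. If we add a second path $a\to b'\to c$, this edge lies on a cycle, and there is a link for exponential noise, too.
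\end{example}

We can now state the two main results. The first one locates the variables that determine the class.

\begin{proposition}[Graphical Weak Intersection Property]\label{prop:weak}
Consider a model on $(\G,\kappa)$ and disjoint sets $A,B,C$. Let $W$ be the union of all clusters that reach both $A$ and $B$.
\begin{itemize}
\item[(i)] If $x,x'\in\Omega$ satisfy $x_C=x'_C=c$ and $x_W=x'_W$, then $(x_A,x_B)$ and $(x'_A,x'_B)$ belong to the same class of $\supp_c(A,B)$.
\item[(ii)] If $Y$ satisfies the two premises of~\eqref{eq:inters}, then for every event $E\in\sigma(Y)$ the probability $\mathbb{P}(E\given X_{A\cup B\cup C})$ is almost surely a function of $X_{C\cup W}$.
\end{itemize}
\end{proposition}

\begin{proposition}[Failure for Linked Sets]\label{prop:fail}
Assume that $C$ links the sets $A$ and $B$, where $A,B,C$ are disjoint, and fix any noise densities of types $\kappa$. Then there are bounded smooth functions $f_i$ and $h$ such that
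$$
Y=h(X_{A\cup C})+N
$$
violates~\eqref{eq:inters} for every $N$ independent of $X_V$. With the same $h$, the violation persists under all continuous perturbations of the $f_i$ that are small enough in the supremum norm.
\end{proposition}

Bridges appear for the following reason. Noise on a half-line imposes one inequality between a node and its parents. Such an inequality can express an implication, in a direction of our choice, but not an equivalence. Implications force equivalence when they form a directed cycle, and a connected graph has a strongly connected orientation exactly when it has no bridge \citep{Robbins1939}.

Proposition~\ref{prop:weak} with $W=\emptyset$ and Proposition~\ref{prop:fail} give the characterization.

\begin{corollary}[Graphical Criterion]\label{cor:main}
Fix $\G$, noise densities of types $\kappa$ and disjoint sets $A,B,C$. Then
\begin{align*}
&\text{the intersection property for $(A,B\given C)$ holds for all continuous $f_1,\ldots,f_d$}\\
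\Longleftrightarrow\quad&\text{$C$ does not link $A$ and $B$.}
\end{align*}
\end{corollary}

Unless the noise has full support, few graphs are free of links altogether.

\begin{corollary}\label{cor:all}
All models on $(\G,\kappa)$ have the intersection property for all triples $(A,B\given C)$ if and only if
\begin{itemize}
\item[(i)] every node of positive type has at most one parent, and
\item[(ii)] whenever $u\to v$ and $\kappa_v=2$, no node of positive type other than $v$ is a child of $u$ or of $v$.
\end{itemize}
If all noise supports are half-lines, this means that every node has at most one parent. If they are all bounded, it means that no two edges share a node.
\end{corollary}

\section{Application to Causal Discovery}\label{sec:appl}
Identifiability needs only some instances of the intersection property, so it holds on many more graphs than those of Corollary~\ref{cor:all}. We call a model \emph{minimal} if it satisfies causal minimality, that is, if $X_i\notindependent X_a\given X_{\PA_i\setminus\{a\}}$ for every edge $a\to i$. For a minimal model on $\G$ we are interested in the statement
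$$
(*)\quad\text{no minimal model on a DAG $\HH\ne\G$ generates the same distribution.}
$$
The competing model may have different types.

Reversible pairs have to be excluded, as they are for positive densities. Let $r>0$ and $\varphi$ be continuous functions on an open interval $I$, with $\varphi$ non-constant. Let $q$ satisfy (B2) with interval $D$, and put $J=\varphi(I)+D$. The triple $(r,\varphi,q)$ is \emph{reversible} if
\begin{equation}\label{eq:rev}
r(t)\,q(y-\varphi(t))=s(y)\,\tilde q(t-\psi(y))\qquad\text{for all }t\in\R,\ y\in J
\end{equation}
for some positive $s$, some continuous $\psi$ and some $\tilde q$ that satisfies (B2). The left-hand side is read as zero for $t\notin I$.

Now take an edge $j\to k$ and an ancestral set $T\supseteq\PA_k$ with $k\notin T$. The density of $X_T$ is $p_T=\prod_{i\in T}q_i(x_i-f_i(x_{\PA_i}))$. Fix $x_{T\setminus\{j\}}$ and regard $p_T$ and $f_k$ as functions of $x_j$. Every component $I$ of $\{p_T>0\}$ on which $f_k$ is non-constant yields a triple $(p_T|_I,f_k|_I,q_k)$. The next assumption is modelled on the restricted additive noise models of \citet[Definition~26]{Peters2014}.
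\begin{itemize}
\item[(B3)] For each such $j,k,T$: if any triples arise as $x_{T\setminus\{j\}}$ and $I$ vary, then at least one of them is not reversible.
\end{itemize}
The proviso is needed because, without positivity, the function of a minimal model can be locally constant in one of its parents. Example~\ref{ex:diamond} shows this. Assumption (B3) holds automatically if all noise variables are bounded (Lemma~\ref{lem:irrev}).

\begin{definition}
An edge $a\to i$ of $(\G,\kappa)$ is \emph{fragile} if $\PA_i\setminus\{a\}$ links $\{a\}$ and $\ND_i\setminus\PA_i$.
\end{definition}

\begin{proposition}\label{prop:ident}
Assume that $(\G,\kappa)$ has no fragile edge. Then every minimal model on $(\G,\kappa)$ satisfies
\begin{equation}\label{eq:dep}
X_i\notindependent X_a\given X_S\quad\text{for all edges $a\to i$ and all }\ \PA_i\setminus\{a\}\subseteq S\subseteq\ND_i\setminus\{a\}.
\end{equation}
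If the model satisfies (B3), then $(*)$ holds. Without (B3), statement $(*)$ still holds for those $\HH$ that have a causal order in common with $\G$.
\end{proposition}

\begin{proposition}\label{prop:nonident}
Assume that $a\to i$ is fragile, and fix any noise densities of types $\kappa$. Then there are a node $b\in\ND_i\setminus\PA_i$ and two minimal models with bounded smooth functions and the same distribution, one on $\G$ and one on the DAG in which $a\to i$ is replaced with $b\to i$. The first model violates~\eqref{eq:dep}. For a suitable choice of the noise densities both models satisfy (B3).
\end{proposition}

Together, these propositions show where connected noise can replace positivity.

\begin{corollary}[Identifiability]\label{cor:ident}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $(\G,\kappa)$ has no fragile edge.
\item[(ii)] Every minimal model on $(\G,\kappa)$ satisfies~\eqref{eq:dep}.
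\item[(iii)] Every minimal model on $(\G,\kappa)$ that satisfies (B3) satisfies $(*)$.
\end{itemize}
\end{corollary}

The diamond of Example~\ref{ex:diamond}, for instance, has a fragile edge if and only if $\kappa_A+\kappa_C\ge3$. If the types are unknown, the following description applies.

\begin{proposition}\label{prop:patterns}
A DAG has a fragile edge for some $\kappa$ if and only if it has one for $\kappa\equiv2$. This is the case if and only if some node $i$ has two distinct parents $a$ and $c$ such that
\begin{itemize}
\item[(F1)] $a$ and $c$ are joined by a path without colliders that has at least one inner node and no inner node in $\PA_i$, or
\item[(F2)] $a\to c$, and some $b\in\ND_i\setminus\PA_i$ is a parent of $a$, a child of $a$ or a parent of $c$.
\end{itemize}
\end{proposition}

Neither pattern occurs in a complete DAG, in a DAG with at most three nodes, or in a DAG with at most one directed path between any two nodes, such as a polytree. Table~\ref{tab:results} collects the results for noise variables of equal type.

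\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c}
noise supports & intersection property & identifiability $(*)$\\
 & for all triples & of minimal models\\ \hline\hline
real line & every DAG & every DAG, given (B3)\\ \hline
half-lines & at most one parent per node & no fragile edge, given (B3)\\ \hline
bounded intervals & no two edges share a node & neither (F1) nor (F2)
\end{tabular}
\caption{The graphs on which each property holds in all models with the given noise supports. Every condition is necessary and sufficient. The first row is the known case of positive densities.}
\label{tab:results}
\end{center}
\end{table}

\section{Conclusion}
Connected noise guarantees the intersection property for $(A,B\given C)$ exactly when $C$ does not link $A$ and $B$. Under causal minimality and (B3), it guarantees identifiability exactly when no edge is fragile.

Both results are guarantees over all functions. The splitting of the conditional supports is stable under perturbations, but a response must have a special form to exploit it, so we do not claim that non-identifiability is typical. Also, our criterion quantifies over all responses $Y$. If $Y$ is a prescribed node of $\G$, the absence of a link remains sufficient for~\eqref{eq:inters} but need not be necessary.

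\section{Proofs}
We write $f_i(x)$ for $f_i(x_{\PA_i})$. The following lemma translates conditional independence into a statement about $\Omega$.

\begin{lemma}\label{lem:fun}
Let $S\subseteq T\subseteq V$ and $Y=h(X_T)+N$, where $h$ is continuous and $N$ is independent of $X_T$. Then $Y\independent X_{T\setminus S}\given X_S$ if and only if $h$ is a function of $x_S$ on $\Omega$.
\end{lemma}
\begin{proof}
The conditional law of $Y$ given $X_T$ is the law of $N$ shifted by $h(X_T)$, and the shift can be read off from the smallest median. The independence therefore holds if and only if $h(X_T)$ is almost surely a measurable function of $X_S$. If $h$ is a function of $x_S$ on $\Omega$, this function is continuous, because projections are open maps. Otherwise, $h$ takes values in disjoint intervals on two open boxes in $\Omega$ with the same projection to $S$. Since $p>0$ on both boxes, $h(X_T)$ is then not almost surely a function of $X_S$.
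\end{proof}

\subsection{Proof of Proposition~\ref{prop:weak}}
\begin{proof}
Fix $c\in\Omega_C$. The condition in~\eqref{eq:omega} is void for nodes of type $0$, and a node of positive type in $R\cup C$ has all its parents in $R\cup C$. The conditions of the nodes in $R\cup C$ thus involve only $x_{R\cup C}$. Let $\Sigma$ be the set of all $s\in\R^R$ such that they hold for $x_R=s$ and $x_C=c$.

For $s\in\Sigma$ let $\Omega(s)=\{x\in\Omega:x_R=s,\ x_C=c\}$. The residuals of the free nodes map this set homeomorphically onto a box. It is therefore non-empty and path-connected, and its projection to $A\cup B$ lies in a single class $U(s)$. For (i) we have to show that $U(s)=U(s')$ whenever $s,s'\in\Sigma$ agree on $W$.

{\bf Step 1.} Suppose that $s,s'\in\Sigma$ differ only on a cluster $K$ that does not reach $A$. We construct $x\in\Omega(s)$ and $x'\in\Omega(s')$ that agree at every node not reached by $K$. This already holds on $R\cup C$. Treat the free nodes $v$ in a causal order.
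\begin{itemize}
\item If $K$ reaches $v$, choose any admissible values $x_v$ and $x'_v$.
\item If $\kappa_v\le1$, the intervals $f_v(x)+D_v$ and $f_v(x')+D_v$ intersect. Choose $x_v=x'_v$ in the intersection.
\item If $\kappa_v=2$ and $K$ does not reach $v$, then $K$ reaches no parent of $v$. The two intervals coincide, and we choose $x_v=x'_v$ again.
\end{itemize}
We obtain $x_A=x'_A$ and hence $U(s)=U(s')$. The same argument applies if $K$ does not reach $B$.

{\bf Step 2.} Let $s,s'\in\Sigma$. We show that the clusters can be switched from their values in $s$ to their values in $s'$, one at a time, without leaving $\Sigma$.

A condition that involves at most one cluster holds at every stage, since it holds for $s$ and for $s'$. As $P_v$ lies within one cluster, any other condition belongs to a node $v$ in a cluster $K$ with $\emptyset\ne P_v\subseteq K'$ for a cluster $K'\ne K$. The edge between $v$ and $\pi(v)$ is then a bridge, so $D_v$ is a half-line. Let $y$ and $y'$ be the values of $f_v$ at $(s,c)$ and $(s',c)$. The numbers $s'_v-y$ and $s_v-y'$ have the same mean as the numbers $s_v-y$ and $s'_v-y'$, and this mean lies in $D_v$. Because the complement of $D_v$ is convex,
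$$
s'_v-y\in D_v\qquad\text{or}\qquad s_v-y'\in D_v .
$$
In the first case we require that $K$ be switched before $K'$, and otherwise that $K'$ be switched before $K$. The condition of $v$ then holds at every stage.

There is one requirement per bridge, and the clusters and bridges form a forest. The requirements are therefore acyclic, and some order of the clusters satisfies all of them. If $s_W=s'_W$, every switch that changes anything concerns a cluster that fails to reach $A$ or fails to reach $B$. Step~1 now proves (i).

{\bf Step 3.} Under the premises of~\eqref{eq:inters} there are measurable functions $h$ and $h'$ with
$$
\mathbb{P}(E\given X_{A\cup B\cup C})=h(X_A,X_C)=h'(X_B,X_C)\quad\text{almost surely.}
$$
For almost every $c\in\Omega_C$ we thus have $h(x_A,c)=h'(x_B,c)$ Lebesgue almost everywhere on $\supp_c(A,B)$. By Fubini's theorem, both sides are almost everywhere equal to one constant on each open box in this set. Two boxes have the same constant if their projections to $A$ overlap, or if their projections to $B$ overlap. The constant is therefore preserved by all three kinds of steps in the definition of a class, so $h(\cdot,c)$ is almost everywhere constant on each class. The classes are open, and there are countably many. By (i), the class is determined by $c$ and $X_W$. The conditional variance of $h(X_A,X_C)$ given $X_{C\cup W}$ hence vanishes, which proves (ii).
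\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{sec:construction}
\begin{proof}
Let the cluster $K$ reach $a\in A$ and $b\in B$. We may multiply each variable by a non-zero constant and move constants between $N_v$ and $f_v$. We can therefore assume that $D_v\supseteq(-20,20)$ if $v\in R$ and $P_v=\emptyset$, and that $D_v$ is $\R$, $(0,\infty)$ or $(-1,1)$ for all other nodes.

{\bf Step 1: the functions.} By the theorem of \citet{Robbins1939}, a connected multigraph without bridges has a strongly connected orientation. Orient each cluster in this way. We may assume that the two edges of each pair introduced in Definition~\ref{def:link}(ii) point in opposite directions, as this can only add connections. Orient the bridges arbitrarily. Put $\sigma_v=-1$ if $v\in R$ has type $1$, $P_v\neq\emptyset$, and the single edge introduced for $v$ points from $v$ to $\pi(v)$. Put $\sigma_v=1$ for all other nodes.

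We say that $u\in R$ \emph{shows} the sign $z\in\{-1,1\}$ at $x$ if $|x_u-10\sigma_uz|<1$. For $P_v\ne\emptyset$ and $z=\pm1$, let $\beta_v^z$ be a smooth function of $x_{P_v}$ with values in $[0,1]$ that equals $1$ at the point $(10\sigma_uz)_{u\in P_v}$ and vanishes unless all $u\in P_v$ show $z$. For each free node $v$ reached by $K$, choose a parent $\rho(v)$ that is reached by $K$. Define
$$
f_v=\begin{cases}
20-20\beta_v^{1}-20\beta_v^{-1}&\text{if }v\in C,\ P_v\ne\emptyset,\\
10\beta_v^{1}-10\beta_v^{-1}&\text{if }v\in R,\ P_v\ne\emptyset,\ \kappa_v=2,\\
20-20\beta_v^{\sigma_v}-40\beta_v^{-\sigma_v}&\text{if }v\in R,\ P_v\ne\emptyset,\ \kappa_v=1,\\
10\tanh(\sigma_{\rho(v)}x_{\rho(v)})&\text{if $v$ is free and reached by }K,\\
0&\text{otherwise.}
\end{cases}
$$
We analyse the model with functions $f_v+e_v$, where the $e_v$ are arbitrary continuous functions of $x_{\PA_v}$ with $|e_v|<1/2$.

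{\bf Step 2: the nodes of $K$ show one sign.} Let $x\in\Omega$ satisfy $x_v<10$ for all $v\in C$. Consider a node $v$ with $P_v\neq\emptyset$ that lies in $C$ or shows a sign. If both $\beta_v^{1}$ and $\beta_v^{-1}$ vanished at $x$, we would have $x_v>18$ in the first and third case of the definition and $|x_v|<2$ in the second. This is impossible, so all nodes of $P_v$ show the same sign. By induction on the length of the path in Definition~\ref{def:link}(i), every $v\in R$ shows a sign $z_v$, and the signs agree within each $P_v$.

Now let $v\in R$ with $P_v\ne\emptyset$, and put $z=z_{\pi(v)}$. If $\kappa_v=2$, then $zf_v(x)\ge0$, so $zx_v>-2$ and $z_v=z$. If $\kappa_v=1$ and $z=\sigma_v$, then $f_v(x)\ge0$, so $x_v>-1$ and $z_v=\sigma_v$. For type $1$ this says that $z_{\pi(v)}\le z_v$ if $\sigma_v=1$, and that $z_v\le z_{\pi(v)}$ if $\sigma_v=-1$.

The signs are thus non-decreasing along every oriented edge of $\M$. Since $K$ is strongly connected, all its nodes show the same sign $z_K$. Moreover,
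\begin{equation}\label{eq:sign}
z_K\,\sigma_v\,x_v>5\qquad\text{for every node $v$ reached by }K .
\end{equation}
This is clear on $K$. For free nodes it follows by induction along a causal order, because $10\tanh5-3/2>5$.

{\bf Step 3: both signs occur.} For $z=\pm1$, put $x_v=1/2$ for $v\in C$ and $x_v=10\sigma_vz$ for $v\in R$. Then $x_v-f_v(x)$ equals $1/2$ for $v\in C$. For $v\in R$ it equals $0$ in the second case of the definition, $10$ in the third case, and $\pm10$ if $P_v=\emptyset$. Each of these numbers stays in $D_v$ when $e_v$ is subtracted. Choosing the free coordinates in a causal order, we obtain a point of $\Omega$ with $x_C=c^*:=(1/2,\ldots,1/2)$ and $z_K=z$.

{\bf Step 4: the response.} Let $\theta$ be a bounded smooth function of $x_C$ that equals $1$ at $c^*$ and vanishes if some coordinate is at least $10$. Let $\tau$ be smooth with $\tau(t)=\mathrm{sign}(t)$ for $|t|\ge5$. Define
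\begin{equation}\label{eq:hab}
h_a(x)=\theta(x_C)\,\tau(\sigma_ax_a),\qquad h_b(x)=\theta(x_C)\,\tau(\sigma_bx_b).
\end{equation}
By~\eqref{eq:sign} we have $h_a=h_b$ on $\Omega$, and by Step~3 this is not a function of $x_C$ on $\Omega$. Lemma~\ref{lem:fun} shows that $Y=h_a(X)+N$ satisfies both premises of~\eqref{eq:inters} and violates the conclusion.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}
\begin{proof}
We apply Corollary~\ref{cor:main}. If a node $v$ of positive type has two parents, then $\{v\}$ links them. Next, let $u\to v$ with $\kappa_v=2$, and let $w\ne v$ be a child of $u$ or of $v$ that has positive type. For $C=\{w\}$ the node $u$ is constrained, and $v$ either lies in the cluster of $u$ or is free and reached by it. So $\{w\}$ links $\{u\}$ and $\{v\}$.

Conversely, assume (i) and (ii) and fix $C$. Every constrained node has a child of positive type in $R\cup C$. By (ii), no constrained node of type $2$ has a parent, and no constrained node has a free child of type $2$. Together with (i), the first fact shows that $\M$ is a forest, so all clusters are single nodes. By the second fact a cluster reaches no further node. It therefore cannot reach two disjoint sets.
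\end{proof}

\subsection{Proof of Proposition~\ref{prop:ident}}
The idea of reducing to two variables by conditioning is due to \citet{Peters2014}. Two difficulties are new here: the conditional supports can be disconnected, and~\eqref{eq:dep} is not available for the competing graph.

\begin{proof}
Let $a,i,S$ be as in~\eqref{eq:dep}, and put $C=\PA_i\setminus\{a\}$ and $B=S\setminus C$. The Markov property gives $X_i\independent X_B\given X_{\{a\}\cup C}$, and $C$ does not link $\{a\}$ and $B$. If $X_i\independent X_a\given X_S$, then Corollary~\ref{cor:main} yields $X_i\independent X_a\given X_C$, which contradicts minimality. This proves~\eqref{eq:dep}. By Lemma~\ref{lem:fun}, it says that $f_i$ is not a function of $x_S$ on $\Omega$.

We now show by induction on $d$ that~\eqref{eq:dep} and (B3) imply $(*)$; the case $d=1$ is trivial. Let a minimal model on $\HH$ generate the same distribution. Let $j$ be a sink of $\HH$, with function $g$, noise density $\tilde q$ and interval $\tilde D$. Number the nodes in a causal order of $\G$, and write $\Omega_k$ and $p_k$ for $\Omega_T$ and $p_T$ with $T=\{1,\ldots,k\}$. For $k\ge j$, a \emph{segment} of $\Omega_k$ is a connected component of its intersection with a line parallel to the $j$-th axis. We identify a segment with its interval of values $x_j$. Consider the following statement.
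\begin{itemize}
\item[$(S_k)$] There is a continuous function $\gamma$ on $\Omega_k$ that is constant on each segment, such that the segment equals $\gamma+\tilde D$ and $p_k$ is proportional to $\tilde q(x_j-\gamma)$ on it.
\end{itemize}
Since $j$ is a sink of $\HH$, statement $(S_d)$ holds with $\gamma=g$.

{\bf Step 1.} Let $k>j$ and assume $(S_k)$. We show that $f_k$ is constant on every segment of $\Omega_{k-1}$ and that $(S_{k-1})$ holds.

Fix a segment $I$ of $\Omega_{k-1}$, and let $r$ and $\varphi$ be the restrictions of $p_{k-1}$ and $f_k$ to it. In the coordinates $(t,y)=(x_j,x_k)$, the part of $\Omega_k$ above $I$ is the open path-connected set
$$
Z=\{(t,y):\ t\in I,\ y-\varphi(t)\in D_k\}.
$$
It is a union of segments of $\Omega_k$. We claim that it contains only one segment for each $y\in J=\varphi(I)+D_k$.

Fix $\delta\in\tilde D$, and let $\Gamma\subseteq Z$ be the image of $Z$ under $(t,y)\mapsto(\gamma(t,y)+\delta,y)$. This set is path-connected and contains exactly one point of each segment in $Z$. The coordinate $y$ is locally injective on $\Gamma$, because two points of a rectangle in $Z$ with the same $y$ lie in the same segment. Any two distinct points of a path-connected metric space are joined by an injective path. Along such a path in $\Gamma$, the coordinate $y$ is continuous and locally injective, hence strictly monotone. So $y$ is injective on $\Gamma$, which proves the claim.

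Consequently $\gamma=\psi(y)$ on $Z$ for a continuous function $\psi$, and $(S_k)$ gives equation~\eqref{eq:rev} with $q=q_k$. If $j\in\PA_k$, all triples that arise from $j$, $k$ and $T=\{1,\ldots,k-1\}$ are thus reversible. By (B3) there are none, so $\varphi$ is constant for every $I$. If $j\notin\PA_k$, this holds trivially. It follows that $Z=I\times J$ and that $r$ is proportional to $\tilde q(\cdot-\psi(y))$ for every $y\in J$. Hence $\psi$ is constant. For a fixed $\delta_k\in D_k$, the function $x\mapsto\gamma(x,f_k(x)+\delta_k)$ on $\Omega_{k-1}$ now satisfies $(S_{k-1})$.

{\bf Step 2.} We show that $j$ is a sink of $\G$. For $x\in\Omega$ and $t\in f_j(x)+D_j$, let $x^t$ be the point obtained by replacing $x_j$ with $t$. Step~1 and induction on $k=j+1,\ldots,d$ show that $f_k(x^t)=f_k(x)$ and that the first $k$ coordinates of $x^t$ form a point of $\Omega_k$, for all such $t$. Choose $t=f_j(x)+\delta_j$ with a fixed $\delta_j\in D_j$. This value depends only on $x_1,\ldots,x_{j-1}$. For every $k>j$, the function $f_k$ is therefore a function of $x_{\{1,\ldots,k-1\}\setminus\{j\}}$ on $\Omega$. By~\eqref{eq:dep}, $j$ is not a parent of $k$.

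{\bf Step 3.} Since $j$ is a sink of both graphs, $q_j(\cdot-f_j(x))$ and $\tilde q(\cdot-g(x))$ are the same density for every $x\in\Omega$. Thus $f_j-g$ is constant on $\Omega$. If some $a\in\PA_j$ were not a parent of $j$ in $\HH$, then $f_j$ would be a function of $x_{V\setminus\{a,j\}}$ on $\Omega$, contradicting~\eqref{eq:dep}. Moreover, $g$ is a function of $x_{\PA_j}$ on $\Omega$, so by minimality $j$ has no further parents in $\HH$. Removing $j$ from both models preserves minimality, \eqref{eq:dep} and (B3). The induction hypothesis gives $\HH=\G$.

If $\G$ and $\HH$ have a common causal order, we take its last node as $j$. Then only Step~3 is needed, and (B3) is not used.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonident}}
We first provide noise densities for which (B3) is easy to verify. Case (i) is a continuous version of an argument about the corners of the support in \citet{Peters2011}.

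\begin{lemma}\label{lem:irrev}
A triple $(r,\varphi,q)$ with bounded $\varphi$ is not reversible if, up to an affine change of variable, (i) $q$ has bounded support, (ii) $q(u)=ue^{-u}$ for $u>0$, or (iii) $q$ is the Cauchy density. In particular, every model with $\kappa\equiv2$ satisfies (B3).
\end{lemma}
\begin{proof}
An affine change of the noise can be absorbed into $y$ and $\varphi$. Assume~\eqref{eq:rev}, let $\tilde D$ be the interval of $\tilde q$, and put $m=\inf\varphi<M=\sup\varphi$. For $y\in J$, the section $Z_y=\{t\in I:y-\varphi(t)\in D\}$ equals $\psi(y)+\tilde D$.

(i) For small $\varepsilon>0$, the disjoint sets $\{\varphi>M-\varepsilon\}$ and $\{\varphi<m+\varepsilon\}$ are both sections. Two translates of an unbounded interval intersect, so $\tilde D$ is bounded. But the first set grows strictly with $\varepsilon$ by the intermediate value theorem. This is impossible for translates of a bounded interval.

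(ii) For $m<y<M$ we have $Z_y\ne I$, so $\tilde D\ne\R$. For $y>M$ we have $Z_y=I$, so $\psi$ is constant on $(M,\infty)$. By~\eqref{eq:rev}, the ratio $(y-\varphi(t))/(y-\varphi(t'))$ does not depend on $y>M$, for all $t,t'\in I$. This forces $\varphi$ to be constant.

(iii) Here $J=\R$. For fixed $y$, the factor $q(y-\varphi(t))$ is bounded away from zero, so $r$ is integrable by~\eqref{eq:rev}. As $|y|\to\infty$, we have $q(y-\varphi(t))/q(y)\to1$ uniformly in $t$. Hence $\tilde q(\cdot-\psi(y))$ converges to $r/\int r$ in $L^1$. The limit has a unique median, so $\psi$ has the same finite limit at $+\infty$ and at $-\infty$. By continuity, $\psi(y)=\psi(y')$ for some $y\ne y'$. Then $(1+(y-u)^2)/(1+(y'-u)^2)$ is constant for $u$ in the interval $\varphi(I)$, which is impossible.

Finally, if $\kappa\equiv2$, then $\Omega$ is bounded by (B1), and so is every $f_k$ on $\Omega$.
\end{proof}

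\begin{proof}[Proof of Proposition~\ref{prop:nonident}]
Put $C=\PA_i\setminus\{a\}$, and let a cluster reach $a$ and $b\in\ND_i\setminus\PA_i$. The set $\ND_i$ is ancestral and contains $C$, $a$ and $b$, so the link is also present in the subgraph on $\ND_i$. Apply the construction of Section~\ref{sec:construction} to this subgraph. Put $f_i=h_a$ as in~\eqref{eq:hab}, and $f_v=0$ for the descendants of $i$. To obtain minimality, add the perturbations
$$
e_v=\varepsilon_v\sum_{u\in Q_v}\tanh x_u,\qquad Q_i=C,\qquad Q_v=\PA_v\ \text{ for }v\ne i .
$$
We choose $\varepsilon_v\in(0,1/(2d))$ along a causal order. When $v$ is treated, the open set $\Omega_{\PA_v}$ is already determined. Fix a point in it and choose $\varepsilon_v$ such that, for every $u\in Q_v$, the derivative of $f_v+e_v$ with respect to $x_u$ does not vanish there. This excludes only finitely many values.

We have $h_a+e_i=h_b+e_i$ on $\Omega$. Replacing the first function with the second thus gives a model with the same distribution in which $b\to i$ replaces $a\to i$. Its graph is acyclic because $b\in\ND_i$.

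We check minimality with Lemma~\ref{lem:fun}. For the edges $u\to v$ with $u\in Q_v$ it follows in both models from the non-vanishing derivatives; for $v=i$ we use that the two functions agree on the open set $\Omega$. For the edges $a\to i$ and $b\to i$ it follows because $h_a+e_i$ is not a function of $x_C$ on $\Omega$. Since it is a function of $x_{C\cup\{b\}}$ on $\Omega$, statement~\eqref{eq:dep} fails.

All functions are bounded. If the noise densities of types $2$, $1$ and $0$ are chosen as in cases (i), (ii) and (iii) of Lemma~\ref{lem:irrev}, both models satisfy (B3).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:patterns}}
\begin{proof}
For $\kappa\equiv2$, the set $R$ consists of the ancestors of $C$ outside $C$, and $\M$ has no bridges. A directed path that starts in a cluster and avoids $C$ stays in that cluster until it enters the free nodes, which it then cannot leave. So a cluster reaches exactly the nodes on such paths. For any other $\kappa$, each cluster is contained in a cluster for $\kappa\equiv2$, and the latter reaches all nodes that the former reaches. This proves the first claim. From now on let $\kappa\equiv2$ and $C=\PA_i\setminus\{a\}$.

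Assume (F1). The path consists of two directed paths, one of them possibly trivial, that start at a common node $w$. Name the end points such that $w\ne c$. Then $w\in R$, and its cluster reaches $a$ and all inner nodes. The inner nodes lie in $\ND_i\setminus\PA_i$, so $a\to i$ is fragile. Under (F2) we have $a\in R$, and the cluster of $a$ reaches $b$ in each of the three cases.

Conversely, let a cluster $K$ reach $a$ and $b\in\ND_i\setminus\PA_i$. If $a$ is free, some $u\in K$ has a directed path to $a$ through free nodes and a directed path through $R$ to some $c\in C$. Together they give (F1). If $a\in K$ and $a$ has a child in $R$, a directed path from $a$ through $R$ to $C$ gives (F1), too.

In the remaining case $a\in K$ has no child in $R$, and hence it has a child in $C$. If $K=\{a\}$, the node that follows $a$ on the path to $b$ is a child of $a$ in $\ND_i\setminus\PA_i$. If $K\neq\{a\}$, then $a$ has a neighbour in $\M$. This neighbour lies in $R\setminus\{a\}\subseteq\ND_i\setminus\PA_i$, and it is a parent of $a$ or has a child in $C$ in common with $a$. In both cases (F2) holds.
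\end{proof}

\end{document}
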